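# Certified Fractional Reinforcement Learning with Minimax-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional reinforcement learning (RL) minimizes a ratio of two expected cumulative costs, such as the time-average *Age of Information (AoI)*. Jin, Tang, Zhang, and Wang gave a linear convergence theorem for fractional Q-learning, provided that every episode estimates a whole Q-function within a shrinking tolerance. We remove this condition and determine how many samples the problem requires. Our model-free algorithm returns a policy and a valid upper bound on its ratio after every episode. With a fixed budget per episode, these bounds converge linearly down to a statistical error that depends on the variance and the mean denominator of the optimal policy alone. Suppose that there are $Z$ state-action pairs, the effective horizon is $H$, the optimal ratio is at most one, and the optimal policy has variance $\sigma^2$ and mean denominator $d$ per step. Then accuracy $\epsilon$ takes

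$$\widetilde O\left(Z\left[\frac{\sigma^2}{d^2\epsilon^2}+\frac{H}{d\epsilon}\right]\right)\le \widetilde O\left(\frac{ZH}{d\epsilon^2}\right)$$

simulator queries, and we prove a matching lower bound. In contrast, the stopping condition of fractional Q-learning needs $\Omega(ZH/(d^2\epsilon^2))$ queries with any inner solver, even when $\sigma=0$. The upper and lower bounds also cover undiscounted ratios with a recurrent state.

## 1 Introduction

### 1.1 Background and Motivations

Many performance measures of networked systems are ratios. In mobile edge computing, the time-average AoI is the expected area under the age curve divided by the expected elapsed time. The scheduling policy changes both quantities, so standard RL methods do not apply directly.

Jin et al. (2024a) addressed this with Fractional Q-Learning (FQL), which builds on the method of Dinkelbach (1967). Given numerator and denominator costs $c_N,c_D$, episode $i$ learns an estimate $Q_i$ of the optimal Q-function $Q^*_{\gamma_i}$ for the cost $c_N-\gamma_ic_D$. It then updates the quotient coefficient $\gamma_i$. Their main theorem states that $\gamma_i$ converges linearly, with asymptotic rate $\alpha\in(0,1)$, to the optimal ratio $\gamma^*$ if every episode satisfies

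$$\|Q_i-Q^*_{\gamma_i}\|_\infty<-\alpha\,Q_i(s_0,a_i). \tag{1}$$

Here $s_0$ is the initial state and $a_i$ is the action selected there.

This result leaves three issues open. First, it concerns the coefficient $\gamma_i$ and gives no bound on the ratio achieved by a learned policy. Second, the tolerance in (1) tends to zero, so a rate per episode does not determine the amount of data needed. Third, (1) demands accuracy at every state-action pair, including noisy pairs that a good policy avoids. This is especially costly when the denominator is small, since errors in the value are divided by it.

**Key Question.** *How many samples are needed to learn a near-optimal ratio, and can a model-free algorithm attain this number without assumptions on the accuracy of its inner loop?*

### 1.2 Solution Approach and Contributions

We replace Q-function estimation by a sequential test of whether some policy has ratio below $\gamma$. The test uses an exponential Bellman residual, which penalizes each policy for its own variance. Our contributions are as follows.

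- *Unconditional Convergence with Certificates:* Theorem 1 gives a finite-sample linear convergence bound with an observable stopping condition. Each $\gamma_i$ bounds the true ratio of the policy returned with it. No lower bound on the denominators of competing policies is assumed.
- *Minimax Sample Complexity:* Corollary 1 and Theorem 2 determine the sample complexity up to logarithmic factors, jointly in $Z,H,d,\sigma$, and $\epsilon$. *To our knowledge, this is the first such characterization for fractional MDPs.*
- *Separation from FQL:* Theorem 3 shows that no inner solver makes condition (1) sample-optimal. Up to logarithms, our algorithm saves a factor between $1/d$ and $1/(d\epsilon)$.
- *Undiscounted Objectives:* The same analysis treats the long-run ratio directly when the system has a recurrent state.

## 2 Literature Review

**RL with Fractional Objectives:** Ren and Krogh (2005) studied Markov decision processes (MDPs) with fractional costs. Suttle et al. (2021) proved asymptotic convergence of two-timescale algorithms, and Xu et al. (2025) studied regret for episodic ratio maximization. Jin et al. (2024b) extended FQL to games. Superlinear and accelerated versions of Dinkelbach's method are known when subproblems are solved exactly (Schaible 1976; Chen, Zheng, and Xia 2025). *These works do not determine the sample complexity of a fractional MDP.*

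**Sample Complexity of Non-Fractional RL:** In a discounted MDP, value accuracy $\xi$ takes $\widetilde\Theta(ZH^3/\xi^2)$ samples (Azar, Munos, and Kappen 2013). Zurek and Chen (2026) obtained the sharp logarithmic factor for model-based learning, together with a refinement in terms of the span of the value function. Chen, Lu, and Zhang (2026) attained the minimax rate at all accuracies with nearly linear memory. A ratio error $\epsilon$ corresponds to $\xi\asymp Hd\epsilon$. *Using these solvers inside an outer loop therefore gives the worst-case bound $\widetilde O(ZH/(d^2\epsilon^2))$, which we improve.*

**Related Techniques:** Guarantees that depend only on a comparator appear in sample variance penalization (Maurer and Pontil 2009) and in the span-based oracle inequalities of Zurek and Chen (2025). Our inner loop follows the primal-dual approach of Wang (2017) and Jin and Sidford (2020). Its residual comes from risk-sensitive control (Howard and Matheson 1972), and its multiplicative update is a variant of Prod (Cesa-Bianchi, Mansour, and Stoltz 2007). The value update combines follow-the-approximate-leader (Hazan, Agarwal, and Kale 2007), spectral sparsification (Batson, Spielman, and Srivastava 2012), and merge-and-reduce (Bentley and Saxe 1980). *Our contribution is the variance-adaptive ratio test built from these tools.*

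## 3 System Model

### 3.1 Fractional MDP

Consider finite state and action sets $\mathcal S$ and $\mathcal A$ and an initial state $s_0$. Write $\mathcal Z=\mathcal S\times\mathcal A$, $S=|\mathcal S|$, and $Z=|\mathcal Z|$.

The learner has a simulator, as in the synchronous Q-learning used to analyze FQL. A *query* at $z\in\mathcal Z$ returns a fresh sample $(c_N,c_D,s')$ from an unknown distribution. The costs lie in $[0,1]$, and $s'\in\mathcal S\cup\{\dagger\}$, where $\dagger$ denotes termination. The three components may be dependent. We write $\mathbb E_z$ for expectation over one query.

Policies are stationary and may be randomized. Starting from $s_1=s$, a policy $\pi$ generates $(s_k,a_k,c_{N,k},c_{D,k})$ for $k=1,\dots,\tau$, with $s_{\tau+1}=\dagger$. We assume that a known $H\ge1$ satisfies

$$\mathbb E^\pi_s[\tau]\le H\quad\text{for all }\pi\text{ and }s.$$

In particular, $\tau$ has geometric tails. We omit the subscript $s$ when $s=s_0$, and define

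$$N^\pi=\mathbb E^\pi\sum_{k\le\tau}c_{N,k},\qquad D^\pi=\mathbb E^\pi\sum_{k\le\tau}c_{D,k},\qquad \gamma^\pi=\frac{N^\pi}{D^\pi},$$

with $\gamma^\pi=\infty$ if $D^\pi=0$. This model includes two criteria.

**Discounted ratio:** Given a discount factor $\delta<1$, replace each next state by $\dagger$ independently with probability $1-\delta$. Then $H=1/(1-\delta)$, and $\gamma^\pi$ is the objective in the theorem of Jin et al. (2024a).

**Undiscounted ratio:** Suppose that the expected time until the next visit to $s_0$ is at most $H$, from every state and under every policy. Relabel transitions into $s_0$ as $\dagger$. By the renewal-reward theorem, $\gamma^\pi$ is the long-run ratio of the two costs. When these are the rescaled age area and duration of an update interval, it is the time-average AoI, up to that scaling.

### 3.2 Problem Formulation

Let $\gamma^*=\inf_\pi\gamma^\pi$, which we assume is finite. The infimum is attained, because each pair $(N^\pi,D^\pi)$ is a convex combination of those of deterministic policies. We seek a policy with $\gamma^\pi\le\gamma^*+\epsilon$.

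For a policy with $D^\pi>0$, define its mean denominator and variance per step by

$$d_\pi=\frac{D^\pi}{\mathbb E^\pi\tau},\qquad \sigma_\pi^2=\frac{1}{\mathbb E^\pi\tau}\,\mathbb E^\pi\Big(\sum_{k\le\tau}(c_{N,k}-\gamma^\pi c_{D,k})\Big)^2 .$$

If one simulates independent trajectories of $\pi$ for $n$ steps in total, the empirical ratio has asymptotic standard deviation $\sigma_\pi/(d_\pi\sqrt n)$.

Let $V^\pi_\gamma(s)=\mathbb E^\pi_s\sum_{k\le\tau}(c_{N,k}-\gamma c_{D,k})$, with $V^\pi_\gamma(\dagger)=0$. Put $B_\pi=\|V^\pi_{\gamma^\pi}\|_\infty$. This is at most the span of $V^\pi_{\gamma^\pi}$, since that function vanishes at $s_0$. Appendix A shows that

$$\sigma_\pi^2\le 2\gamma^\pi d_\pi(1+\gamma^\pi+2B_\pi)\le 6\gamma^\pi(1+\gamma^\pi)Hd_\pi. \tag{2}$$

For fixed $\mathcal S,\mathcal A,H$, let $\mathfrak M(d,\sigma)$ be the class of instances in which $\gamma^*\le1$ and some optimal policy $\pi^*$ has $d_{\pi^*}\ge d$ and $\sigma_{\pi^*}\le\sigma$. Other policies may have arbitrarily small denominators.

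We count memory in real numbers. The notation $\widetilde O$ hides logarithmic factors.

## 4 Certified Fractional RL Framework

We first reformulate the comparison of $\gamma^\pi$ with a trial value $\gamma$. We then present the algorithm and its guarantees.

### 4.1 Exponential Reformulation

Fix $\gamma>0$, put $b=1+\gamma$, and let

$$0<\lambda\le \frac1{100\,bH}. \tag{3}$$

Define the box $\mathcal U=\{U\in[3/4,5/4]^{\mathcal S}:U(s_0)\ge1\}$, and set $U(\dagger)=1$. A query at $(s,a)$ gives the *exponential residual*

$$g(U)=e^{\lambda(c_N-\gamma c_D)}\,U(s')-U(s). \tag{4}$$

This is an affine function of $U$, and $|g|\le2/3$ on $\mathcal U$. Its gradient $\phi$ has at most two nonzero entries, with $\|\phi\|_1\le3$ and $\|\phi\|_2^2\le3$. We also use the penalized payoffs

$$\psi_j(x)=x-\frac{j}{12}x^2,\qquad j=1,2,3.$$

The next two lemmas separate policies above and below the trial value.

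**Lemma 1 (Policies above $\gamma$).** *If (3) holds and $\gamma^\pi\ge\gamma$, then some $U\in\mathcal U$ satisfies*

$$\sum_a\pi(a|s)\,\mathbb E_{s,a}\,\psi_3(g(U))\ge0\quad\text{for all }s\in\mathcal S.$$

**Lemma 2 (Policies below $\gamma$).** *Suppose that (3) holds, $\Delta=\gamma-\gamma^\pi>0$, and $32\lambda\sigma_\pi^2\le\Delta d_\pi$. Then some distribution $\nu$ on $\mathcal Z$ satisfies*

$$\sum_z\nu(z)\,\mathbb E_z\,g(U)\le-\lambda\Delta d_\pi/8\quad\text{for all }U\in\mathcal U.$$

In Lemma 1, the mean residual dominates a multiple of its own second moment. This absorbs the sampling noise of every bad policy, whatever its variance or denominator. Lemma 2 involves only the parameters of one good policy.

The vector in Lemma 1 is unknown, so we compete with all of $\mathcal U$ by online learning. The following lemma combines standard tools and is proved in Appendix B.

**Lemma 3 (Value Update).** *Given $T$, there is a deterministic rule that chooses $U_t\in\mathcal U$ from residuals $g_1,\dots,g_{t-1}$, starting at $U_1=\mathbf 1$, such that for every sequence of residuals of the form (4),*

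$$\sum_{k\le t}\big[\psi_2(g_k(U))-\psi_2(g_k(U_k))\big]\le8S\log(4T)\quad\text{for all }t\le T,\ U\in\mathcal U.$$

*It uses $O(S\log^3(2T))$ memory and a number of arithmetic operations polynomial in $S$ and $T$.*

### 4.2 Certified Fractional Learning Algorithm

The inputs are positive integers $n,E$ and a failure probability $\zeta\in(0,1)$. Set

$$T=nZ,\quad J=\lceil\log_2n\rceil,\quad \eta=\frac1{16},\quad \zeta'=\frac{\zeta}{E(J+1)},\quad L=\log\frac{4T}{\zeta'}.$$

**Algorithm 1: Certified Fractional Learning (CFL)**

*Inner loop* $\mathrm{Test}(\gamma,\lambda)$. Initialize $Q_1=0\in\mathbb R^{\mathcal Z}$ and $U_1=\mathbf 1$. For $t=1,\dots,T$:

1. Let $\mu_t(z)\propto e^{-Q_t(z)}$. Query a pair drawn from $\mu_t$, obtaining a residual $g_t$.
2. Query an independent uniformly random pair $\tilde z_t$, obtaining a residual $\tilde g_t$.
3. Set $Q_{t+1}(\tilde z_t)=Q_t(\tilde z_t)+\log(1+\eta\tilde g_t(U_t))$, and keep the other entries.
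4. Pass $g_t$ to the rule of Lemma 3 to obtain $U_{t+1}$.
5. *Accept*, and return the policy $\hat\pi(a|s)\propto\sum_{k\le t}\mu_k(s,a)$, if
$$\min_zQ_{t+1}(z)\le-4L. \tag{5}$$

If (5) never holds, *reject*.

*Outer loop.* Initialize $[\underline\theta,\bar\theta]=[0,1]$ and any policy $\pi_0$. For episodes $i=1,\dots,E$:

1. Set $\theta=(\underline\theta+\bar\theta)/2$ and $\gamma=\theta/(1-\theta)$.
2. Run $\mathrm{Test}(\gamma,\lambda)$ for each $\lambda=2^{-j}/(100(1+\gamma)H)$, $j=0,\dots,J$.
3. If some test accepts, set $\bar\theta=\theta$ and let $\pi_i$ be its policy. Otherwise set $\underline\theta=\theta$ and $\pi_i=\pi_{i-1}$.
4. Output $\pi_i$ and $\gamma_i=\bar\theta/(1-\bar\theta)$, with $\gamma_i=\infty$ if $\bar\theta=1$.

The table $Q$ accumulates evidence and does not estimate $Q^*_\gamma$. Unlike (1), condition (5) involves only observed quantities.

### 4.3 Convergence Analysis

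**Convergence of the outer loop.** Let $c_0=2^{17}$; we have not optimized constants. Define

$$\Gamma_n=\inf_{\pi:\ nd_\pi\ge c_0HL}\left\{\gamma^\pi+\frac{\sigma_\pi}{d_\pi}\sqrt{\frac{c_0L}{n}}+\frac{c_0(1+\gamma^\pi)HL}{d_\pi n}\right\}, \tag{6}$$

where $\inf\emptyset=\infty$.

**Theorem 1 (Certified Linear Convergence).** *With probability at least $1-\zeta$, the following hold for all $i\le E$:*

$$\gamma^*\le\gamma^{\pi_i}\le\gamma_i,$$

$$\gamma_i\le\Gamma_n+2^{1-i}(1+\Gamma_n)^2\quad\text{whenever }2^{i-1}\ge1+\Gamma_n .$$

*Each episode uses at most $2nZ(J+1)$ queries. The algorithm runs in time polynomial in $n,Z,E$ and uses $O(Z+S\log^3(2nZ))$ memory.*

The proof is in Appendix A. Theorem 1 has two main consequences. First, the certificate $\gamma^{\pi_i}\le\gamma_i$ is valid for every budget. Second, the leading error term against a policy $\pi$ is, up to logarithms, the error of evaluating that one policy by $n$ steps of simulation. The algorithm does not need to know $\sigma_\pi$, $d_\pi$, or a bound on $\gamma^*$.

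**Total sample complexity.** Choosing the budget according to the accuracy gives the following.

**Corollary 1.** *For $\epsilon\in(0,1]$ and every instance in $\mathfrak M(d,\sigma)$, CFL achieves $\gamma^*\le\gamma^{\pi_E}\le\gamma_E\le\gamma^*+\epsilon$ with probability at least $1-\zeta$ using*

$$\widetilde O\left(Z\left[\frac{\min\{\sigma^2,Hd\}}{d^2\epsilon^2}+\frac{H}{d\epsilon}\right]\right)\text{ queries.} \tag{7}$$

*Proof.* Take $E=\lceil\log_2(25/\epsilon)\rceil$. By (2), $\sigma_{\pi^*}^2/d_{\pi^*}^2\le\min\{\sigma^2/d^2,12H/d\}$. Hence some $n$ of the order of the bracket in (7), up to logarithms, makes the two error terms for $\pi^*$ in (6) sum to at most $\epsilon/2$. This also ensures $nd_{\pi^*}\ge c_0HL$. Thus $\Gamma_n\le\gamma^*+\epsilon/2\le3/2$, and $2^{1-E}(1+\Gamma_n)^2\le\epsilon/2$. ∎

If also $B_{\pi^*}\le B$, the same argument replaces the first term in the bracket by $(1+B)/(d\epsilon^2)$. The horizon then appears only in the $1/\epsilon$ term.

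Growing budgets give convergence to $\gamma^*$ itself at any prescribed linear rate.

**Corollary 2.** *Fix $\alpha\in(0,1)$. For $r=1,2,\dots$, run CFL with $n=\lceil\alpha^{-2r}\rceil$, $E=\lceil\log_2n\rceil$, and failure probability $\zeta/(2r^2)$. With probability at least $1-\zeta$, the final outputs $(\hat\pi_r,\hat\gamma_r)$ satisfy, as $r\to\infty$,*

$$0\le\gamma^{\hat\pi_r}-\gamma^*\le\hat\gamma_r-\gamma^*=O(\sqrt r\,\alpha^r).$$

*The bound improves to $O(r\alpha^{2r})$ if $\sigma_{\pi^*}=0$.*

*Proof.* Apply Theorem 1 with a union bound over $r$. Here $L=O(r)$ and $2^{-E}\le\alpha^{2r}$, and $\pi^*$ is feasible in (6) for all large $r$. ∎

## 5 Performance Limits

We now compare CFL with all other algorithms and with FQL. In this section, $S\ge4$, $|\mathcal A|\ge2$, $H\ge2\log_2S$, $d\in(0,1]$, and $0<\epsilon\le1/40$. The criterion is discounted, with $\delta=1-1/H$. Queries may be adaptive. The proofs are in Appendix C.

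**Theorem 2 (Minimax Lower Bound).** *Let $\sigma\ge0$. Suppose that an algorithm returns an $\epsilon$-optimal policy with probability at least $0.9$ on every instance in $\mathfrak M(d,\sigma)$. Then on some instance in this class its expected number of queries is*

$$\Omega\left(Z\left[\frac{\min\{\sigma^2,Hd\}}{d^2\epsilon^2}+\frac{H}{d\epsilon}\right]\right).$$

*The same holds for algorithms that only estimate $\gamma^*$ within $\epsilon$.*

Thus both terms of (7) are necessary, even with unlimited memory. The hard instances never revisit $s_0$. Replacing termination by a return to $s_0$ therefore gives the same bound for the undiscounted criterion.

At rate $\alpha$, the episode of FQL that is meant to deliver accuracy $\epsilon$ has $\alpha(\gamma_i-\gamma^*)\le\epsilon$. The next theorem bounds the cost of completing such an episode.

**Theorem 3 (Cost of Uniform Approximation).** *Let $0<\alpha\le1/2$. There is a finite family in $\mathfrak M(d,0)$, with $\gamma^*=1/10$ throughout, for which the following holds. Suppose that on each member a procedure outputs, with probability at least $0.9$, a triple $(\gamma_i,Q_i,a_i)$ satisfying (1) and $\alpha(\gamma_i-\gamma^*)\le\epsilon$. Then on some member its expected number of queries is $\Omega(ZH/(d^2\epsilon^2))$.*

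Taking $\gamma_i=\gamma^*+\epsilon$ shows that the number of steps needed for (1) cannot be bounded independently of $\gamma_i-\gamma^*$. The constant inner-loop bound in Proposition 1 of Jin et al. (2024a) therefore does not hold in general.

The table summarizes the query counts, up to logarithmic factors.

| Method | No restriction on $\sigma$ | $\sigma=0$ |
|---|---|---|
| Condition (1), any inner solver (lower bound) | $ZH/(d^2\epsilon^2)$ | $ZH/(d^2\epsilon^2)$ |
| CFL (upper bound) | $ZH/(d\epsilon^2)$ | $ZH/(d\epsilon)$ |
| Any algorithm (lower bound) | $ZH/(d\epsilon^2)$ | $ZH/(d\epsilon)$ |

## 6 Conclusion

We have replaced the conditional convergence guarantee of fractional Q-learning by a finite-sample guarantee for both the quotient coefficient and the policy. Its sample complexity adapts to the optimal policy and is minimax-optimal up to logarithms. The results assume a simulator and a known $H$, and the returned policy is randomized and certified from $s_0$. Learning from a single trajectory, function approximation, and several interacting devices remain open directions.

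## Appendix A: Proof of Theorem 1

### A.1 Moments of a Trajectory

Fix a policy and omit it from the expectations. Part (b) below is the discrete form of Khas'minskii's lemma.

**Lemma 4.**

*(a) Let $C_k$ be a fixed function of $(c_{N,k},c_{D,k})$ with $|C_k|\le b$. Put $G=\sum_{k\le\tau}C_k$ and $V(s)=\mathbb E_sG$. Then $\|V\|_\infty\le bH$ and*

$$\mathbb E_sG^2\le(b+2\|V\|_\infty)\,\mathbb E_s\sum_{k\le\tau}|C_k|\le3bH\,\mathbb E_s\sum_{k\le\tau}|C_k|.$$

*(b) If $f\ge0$ and $\max_s\mathbb E_s\sum_{k\le\tau}f(s_k)\le1/2$, then*

$$\mathbb E\prod_{k\le\tau}(1+f(s_k))\le1+2\,\mathbb E\sum_{k\le\tau}f(s_k).$$

*Proof.* (a) The bound on $V$ follows from $\mathbb E_s\tau\le H$. Expanding the square and using the Markov property gives $\mathbb E_sG^2=\mathbb E_s\sum_{k\le\tau}(C_k^2+2C_kV(s_{k+1}))$, which implies the claim.

(b) Expand the product into sums over $k_1<\dots<k_j$. Conditionally on the trajectory up to $s_{k_{j-1}}$, the sum over the last index has expectation at most $1/2$. By induction, the $j$th sum has expectation at most $2^{1-j}\,\mathbb E\sum_kf(s_k)$. Now sum over $j\ge1$. ∎

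To obtain (2), apply (a) with $C_k=c_{N,k}-\gamma^\pi c_{D,k}$, and note that $\mathbb E\sum_k|C_k|\le N^\pi+\gamma^\pi D^\pi=2\gamma^\pi D^\pi$.

In the next two proofs, write

$$C_k=c_{N,k}-\gamma c_{D,k},\qquad V=V^\pi_\gamma,\qquad \xi_k=C_k+V(s_{k+1})-V(s_k).$$

By the Bellman equation, $\xi_k$ has mean zero given the trajectory up to $s_k$. By (3), $|\lambda V|\le0.01$ and $|\lambda\xi_k|\le0.03$.

### A.2 Proof of Lemma 1

Take $U=e^{\lambda V}$. Since $V(s_0)=N^\pi-\gamma D^\pi\ge0$, we have $U\in\mathcal U$.

Consider one step of $\pi$ from $s$, and let $y=e^{\lambda\xi_1}-1$. Then $g(U)=U(s)y$. The inequality $\log(1+y)\le y-y^2/3$ holds for $|y|\le1/2$. Since $\mathbb E_s\log(1+y)=0$, it gives $\mathbb E_sy\ge\mathbb E_sy^2/3$. Therefore

$$\mathbb E_s\,g(U)\ge\frac{\mathbb E_s\,g(U)^2}{3U(s)}\ge\frac14\,\mathbb E_s\,g(U)^2.\qquad∎$$

### A.3 Proof of Lemma 2

Write $D,d,\sigma$ for $D^\pi,d_\pi,\sigma_\pi$, and let $\ell=\mathbb E\tau$, so that $D=d\ell$. Put $G_k=\sum_{j\le k}C_j$ and $G=G_\tau$. Then $\mathbb EG=-\Delta D$ and $G-\mathbb EG=\sum_{k\le\tau}\xi_k$.

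*Step 1: an exponential moment.* Let $w(s)=\mathbb E_s\xi_1^2$. Orthogonality of martingale differences and Lemma 4(a) give

$$\mathbb E_s\sum_{k\le\tau}w(s_k)=\mathrm{Var}_s(G)\le3b^2H^2.$$

Set $\Pi=\prod_{k\le\tau}(1+4\lambda^2w(s_k))$. By (3), Lemma 4(b) applies and gives $\mathbb E\Pi\le1+8\lambda^2\mathrm{Var}(G)$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{2\lambda\xi_k}$ is at most $1+4\lambda^2w(s_k)$. Optional stopping for nonnegative supermartingales gives $\mathbb E[e^{2\lambda(G-\mathbb EG)}/\Pi]\le1$. By Cauchy–Schwarz,

$$\mathbb Ee^{\lambda G}\le e^{-\lambda\Delta D}\sqrt{\mathbb E\Pi}\le\exp\big(-\lambda\Delta D+4\lambda^2\mathrm{Var}(G)\big).$$

Next, $G=\sum_k(c_{N,k}-\gamma^\pi c_{D,k})-\Delta\sum_kc_{D,k}$. Lemma 4(a), applied to the second sum, yields $\mathrm{Var}(G)\le2\sigma^2\ell+6\Delta^2HD$.

The hypothesis of the lemma gives $8\lambda^2\sigma^2\ell\le\lambda\Delta D/4$. Also, (3) and $\Delta\le b$ give $24\lambda^2\Delta^2HD\le\lambda\Delta D/4$ and $\lambda\Delta D\le1$. Hence

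$$\mathbb Ee^{\lambda G}\le e^{-\lambda\Delta D/2}\le1-\lambda\Delta D/4. \tag{8}$$

*Step 2: a weighted occupation measure.* Define

$$m(z)=\mathbb E\sum_{k\le\tau}e^{\lambda G_{k-1}}\mathbf 1\{(s_k,a_k)=z\}.$$

Let $r=e^{\lambda b}$, so that $(r-1)H\le1/2$. Lemma 4(b) with $f\equiv r-1$ gives

$$1\le\sum_zm(z)\le\mathbb E\sum_{k\le\tau}r^{k-1}=\frac{\mathbb Er^\tau-1}{r-1}\le2\ell.$$

This also shows that the following telescoping sum is absolutely integrable. For every $U\in\mathcal U$,

$$\sum_zm(z)\,\mathbb E_zg(U)=\mathbb E\sum_{k\le\tau}\big[e^{\lambda G_k}U(s_{k+1})-e^{\lambda G_{k-1}}U(s_k)\big]=\mathbb Ee^{\lambda G}-U(s_0).$$

By (8) and $U(s_0)\ge1$, this is at most $-\lambda\Delta D/4$. Taking $\nu=m/\sum_zm(z)$ proves the lemma. ∎

### A.4 Analysis of the Inner Loop

**Lemma 5.** *Consider one call of $\mathrm{Test}(\gamma,\lambda)$ satisfying (3).*

*(a) The probability that it returns a policy with $\gamma^{\hat\pi}\ge\gamma$ is at most $3\zeta'/4$.*

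*(b) If some $\pi$ satisfies the hypotheses of Lemma 2 and $n\lambda\Delta d_\pi\ge640L$, then it rejects with probability at most $\zeta'/4$.*

*Proof.* For the analysis, continue the updates through time $T$ even after acceptance. Let $\iota=\log(4/\zeta')$, so that $L=\iota+\log T$. We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $x$ with probability at most $1/x$.

(a) Define

$$\Psi_{j,k}(U)=\sum_z\mu_k(z)\,\mathbb E_z\psi_j(g(U)),\qquad R_t=\sum_{k\le t}\Psi_{1,k}(U_k),\qquad W_t=\sum_ze^{-Q_t(z)}.$$

For $|x|\le2/3$ we have $\psi_2(x)^2\le\frac43x^2$ and $(1+\eta x)^{-1}\le1-\eta x+\frac43\eta^2x^2$. Since $\frac43\eta=\frac1{12}$ and $e^y\le1+y+y^2$ for $|y|\le1$, it follows that

$$\frac1{1+\eta x}\le1-\eta\psi_1(x),\qquad e^{\eta\psi_2(x)}\le1+\eta\psi_1(x),\qquad e^{-\eta\psi_2(x)}\le1-\eta\psi_3(x). \tag{9}$$

The update of $Q$ gives

$$\frac{W_{t+1}}{W_t}=1+\mu_t(\tilde z_t)\left(\frac1{1+\eta\tilde g_t(U_t)}-1\right).$$

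Both $\mu_t$ and $U_t$ are determined before round $t$. By (9), the conditional mean of this ratio is at most $1-\eta\Psi_{1,t}(U_t)/Z$. Using the other two inequalities in (9) in the same way, we see that the exponentials of the left sides below are supermartingales starting at one:

$$\log(W_{t+1}/Z)+\eta R_t/Z\le\iota, \tag{10}$$

$$\eta\sum_{k\le t}\psi_2(g_k(U_k))-\eta R_t\le\iota, \tag{11}$$

$$\eta\sum_{k\le t}\big[\Psi_{3,k}(U')-\psi_2(g_k(U'))\big]\le\iota+S\log T. \tag{12}$$

Here $U'$ ranges over the $T^S$ cell centers obtained by dividing each side of $\mathcal U$ into $T$ equal parts. By Ville's inequality and a union bound, (10)–(12) hold for all $t\le T$ and all $U'$ with probability at least $1-3\zeta'/4$.

On this event, suppose that the test accepts at time $t$ and $\gamma^{\hat\pi}\ge\gamma$. Apply Lemma 1 to $\hat\pi$, multiply the inequality at state $s$ by $\sum_{k\le t}\sum_a\mu_k(s,a)$, and sum over $s$. This gives $\sum_{k\le t}\Psi_{3,k}(U)\ge0$ for some $U\in\mathcal U$.

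Choose a center with $\|U-U'\|_\infty\le1/(4T)$. Since $\|\phi\|_1\le3$ and $|\psi_3'|\le4/3$ on $[-2/3,2/3]$, we have $\sum_{k\le t}\Psi_{3,k}(U')\ge-1$. Combining (12), Lemma 3, and (11), in that order, gives

$$-\eta R_t\le\eta+(\iota+S\log T)+\tfrac12S\log(4T)+\iota<3SL.$$

Then (10) implies

$$-\min_zQ_{t+1}(z)\le\log W_{t+1}<\log Z+\iota+3SL/Z\le4L.$$

This contradicts (5).

(b) For each $z$, the conditional mean of $e^{Q_{t+1}(z)-Q_t(z)}$ equals $1+\frac\eta Z\mathbb E_zg(U_t)$. By Ville's inequality and a union bound, with probability at least $1-\zeta'/4$,

$$Q_{T+1}(z)\le\frac\eta Z\sum_{t\le T}\mathbb E_zg(U_t)+L\quad\text{for all }z.$$

Average over the distribution $\nu$ of Lemma 2. Since $T=nZ$,

$$\min_zQ_{T+1}(z)\le L-\frac{n\lambda\Delta d_\pi}{128}\le-4L.$$

Thus the test accepts by time $T$. ∎

### A.5 Analysis of the Outer Loop

Condition on the history before an episode, which fixes its trial value $\gamma$. Suppose that $\gamma>\Gamma_n$. By (6), some policy $\pi$, with $\Delta=\gamma-\gamma^\pi>0$, satisfies

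$$nd_\pi\ge c_0HL,\qquad n\Delta d_\pi\ge c_0(1+\gamma^\pi)HL,\qquad n\Delta^2d_\pi^2\ge c_0\sigma_\pi^2L.$$

Put $\lambda_-=640L/(n\Delta d_\pi)$. Since $b=1+\gamma^\pi+\Delta$, the first two inequalities give $2n\Delta d_\pi\ge c_0bHL$. Hence $\lambda_-\le1/(100bH)$. Since $\Delta d_\pi\le b$, we also have $\lambda_-\ge2^{-J}/(100bH)$. The episode therefore tests some $\lambda\in[\lambda_-,2\lambda_-]$. For this value, the third inequality gives

$$32\lambda\sigma_\pi^2\le\frac{40960\,L\sigma_\pi^2}{n\Delta d_\pi}\le\Delta d_\pi.$$

So Lemma 5(b) applies to this call.

There are at most $E(J+1)$ calls. By Lemma 5 and a union bound, with probability at least $1-\zeta$ both of the following hold:

- Every accepted policy has ratio below its trial value.
- Every episode with trial value above $\Gamma_n$ has an accepting test.

The first statement gives $\gamma^{\pi_i}\le\gamma_i$. If $\Gamma_n<\infty$, the second gives $\underline\theta\le\Gamma_n/(1+\Gamma_n)$ throughout. After episode $i$ we have $\bar\theta-\underline\theta=2^{-i}$, so

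$$\frac1{1+\gamma_i}=1-\bar\theta\ge\frac1{1+\Gamma_n}-2^{-i}.$$

If $x=2^{-i}(1+\Gamma_n)\le1/2$, then $1+\gamma_i\le(1+\Gamma_n)/(1-x)\le(1+\Gamma_n)(1+2x)$. This is the stated bound.

Each call makes at most $2nZ$ queries. It stores $Q_t$, the running sum of the $\mu_t$, and the data of Lemma 3. This gives the resource bounds and completes the proof of Theorem 1. ∎

## Appendix B: Analysis of the Value Update

We prove Lemma 3 using the following result.

**Sparsification theorem** (Batson, Spielman, and Srivastava 2012). *Given vectors $v_k\in\mathbb R^p$ and an integer $\rho>1$, let $B=\sum_kv_kv_k^\top$. A deterministic polynomial-time procedure finds weights $w_k\ge0$, at most $\rho p$ of them nonzero, such that*

$$B\preceq\sum_kw_kv_kv_k^\top\preceq\left(\frac{\sqrt\rho+1}{\sqrt\rho-1}\right)^2B.$$

**Storing the quadratic terms.** Let $x_k(U)=g_k(U)-g_k(U_k)=\langle\phi_k,U-U_k\rangle$ and $\kappa_k=1-g_k(U_k)/3$. Then $|\kappa_k|\le11/9$ and

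$$\psi_2(g_k(U))-\psi_2(g_k(U_k))=\kappa_kx_k(U)-x_k(U)^2/6. \tag{13}$$

Each $x_k$ is a linear form in $(U,1)\in\mathbb R^{S+1}$ with at most three nonzero coefficients.

Put $h=\lceil\log_2(2T)\rceil$. Insert $x_t^2$ as a block of level zero. Whenever two blocks have the same level, sparsify their sum with $\rho=(4h+1)^2$, and replace them by the result at the next level. This never decreases the quadratic form, and increases it by a factor of at most $(1+1/(2h))^2\le e^{1/h}$.

There are at most $h$ levels. The sum $q_t$ of the stored blocks therefore has $O(Sh^3)$ terms. With $q_0=0$, it satisfies

$$q_{t-1}+x_t^2\le q_t\le3\sum_{k\le t}x_k^2\quad\text{on }\mathbb R^S. \tag{14}$$

**The rule.** Define the concave quadratic

$$F_t(U)=\sum_{k\le t}\kappa_kx_k(U)-\frac{\|U-\mathbf 1\|_2^2+q_t(U)}{18}.$$

Choose $U_{t+1}\in\mathcal U$ such that $\langle\nabla F_t(U_{t+1}),U-U_{t+1}\rangle\le1/T$ for all $U\in\mathcal U$. The point $U_1=\mathbf 1$ has this property for $F_0$, and $F_0(U_1)=0$.

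**Regret.** Let $M_t=I+\sum_{k\le t}\phi_k\phi_k^\top$. By (14), $q_{t-1}\ge\sum_{k<t}x_k^2$ on all of $\mathbb R^S$, so $-\nabla^2F_{t-1}\succeq M_{t-1}/9$. Also, $F_t\le F_{t-1}+\kappa_tx_t-x_t^2/18$. Expanding $F_{t-1}$ at $U_t$, we obtain for all $U\in\mathcal U$

$$\begin{aligned}F_t(U)&\le F_{t-1}(U_t)+\frac1T+\kappa_t\langle\phi_t,U-U_t\rangle-\frac1{18}(U-U_t)^\top M_t(U-U_t)\\&\le F_{t-1}(U_t)+\frac1T+7\phi_t^\top M_t^{-1}\phi_t .\end{aligned}$$

The last step maximizes over $U\in\mathbb R^S$ and uses $\frac92\kappa_t^2\le7$.

The matrix determinant lemma gives

$$\phi_t^\top M_t^{-1}\phi_t=1-\frac{\det M_{t-1}}{\det M_t}\le\log\frac{\det M_t}{\det M_{t-1}}.$$

Moreover, $\det M_t\le(1+3T)^S$. By induction, $F_t(U)\le1+7S\log(4T)$. By (13) and (14), the regret against $U$ is at most

$$F_t(U)+\frac{\|U-\mathbf 1\|_2^2}{18}\le1+7S\log(4T)+\frac S{288}\le8S\log(4T).$$

**Time and memory.** The affine part of $F_t$ takes $O(S)$ memory, and its Hessian has condition number $O(T)$. Projected gradient ascent on the box thus finds $U_{t+1}$ in polynomial time with $O(S)$ extra memory.

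The sparsification procedure needs only sums of the quantities $v_k^\top K^+v_k$ and $v_k^\top K^+BK^+v_k$. Here $K^+$ is a pseudoinverse, and $K$ is a positive semidefinite linear combination of $B$ and the current weighted sum, with the same range as $B$. In exact arithmetic, conjugate gradients computes these quantities from the sparse vectors with $O(S)$ extra memory. No dense matrix is stored. ∎

## Appendix C: Proofs of Theorems 2 and 3

### C.1 The Hard Instances

We place self-loop gadgets, similar to those of Azar, Munos, and Kappen (2013), at the leaves of a tree. Transitions are described before discounting.

The states are $s_0$, an absorbing *safe* state, an absorbing *trap*, and a complete binary tree of depth $h$. Here $h\ge0$ is the largest integer with $2^{h+1}+2\le S$. Any remaining states are unreachable copies of the trap.

At $s_0$, action 1 leads to the safe state and all other actions lead to the root. At an internal node, action 1 moves left and all other actions move right. A leaf is reached after $h+1\le\log_2S$ steps, so $\omega:=\delta^{h+1}\ge1/2$.

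Call the leaf-action pairs *arms*. There are $K=2^h|\mathcal A|\ge\max\{2,Z/8\}$ of them. An arm of *intensity* $x\in[0,1]$ moves to the trap with probability $x/(H-1)$, and otherwise stays at its leaf.

Set $c_D=d$ everywhere, so that $D^\pi=Hd$ and $d_\pi=d$ for every policy. Set $c_N=1$ in the trap, $c_N=c_{\rm safe}$ in the safe state and at $(s_0,1)$, and $c_N=0$ elsewhere.

By the Bellman equation, repeating an arm of intensity $x$ from its leaf has discounted numerator $Hu(x)$, where $u(x)=x/(1+x)$. Going to that arm from $s_0$ and repeating it gives ratio $\omega u(x)/d$.

For $x_0\ge0$, put $x_1=x_0+20d\epsilon$. In both applications below, $x_1\le1$, so

$$u(x_1)-u(x_0)\ge5d\epsilon. \tag{15}$$

In instance $M_0$, all arms have intensity $x_1$. In instance $M_z$, arm $z$ has intensity $x_0$ instead. Write $\mathbb P_0$ and $\mathbb P_z$ for the corresponding laws.

**Lemma 6.** *Suppose that events $O_z$, determined by the output of a procedure, satisfy $\mathbb P_z(O_z)\ge0.9$ for every arm $z$ and $\frac1K\sum_z\mathbb P_0(O_z)\le1/2$. Then its expected number of queries on $M_0$ is $\Omega(ZHx_1/(d\epsilon)^2)$.*

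*Proof.* Let $p=x_0/(H-1)$ and $q=x_1/(H-1)$. Since $H\ge4$, we have $q\le1/3$ and

$$\chi^2:=\frac{(q-p)^2}{q(1-q)}\le\frac{800\,d^2\epsilon^2}{Hx_1}.$$

Draw the successive outcomes of each arm in advance. Let $T_z$ count the queries at $z$, and set $m=\lfloor1/(10\chi^2)\rfloor$.

The event $F_z=O_z\cup\{T_z>m\}$ depends on the outcomes of arm $z$ only through the first $m$. The likelihood ratio of these outcomes has second moment $(1+\chi^2)^m\le e^{0.1}$ under $\mathbb P_0$. Cauchy–Schwarz gives

$$0.81\le\mathbb P_z(F_z)^2\le e^{0.1}\,\mathbb P_0(F_z).$$

Thus $\mathbb P_0(F_z)\ge0.7$, and $\sum_z\mathbb P_0(T_z>m)\ge K/5$. The expected number of queries is at least $K(m+1)/5\ge K/(50\chi^2)$. ∎

### C.2 Proof of Theorem 2

The class grows with $\sigma$, so we may assume $\sigma^2\le Hd$. Take $x_0=\sigma^2/(12H)$ and $c_{\rm safe}=\omega u(x_1)$. Then $x_1\le d/12+d/2\le d$, so every instance has $\gamma^*\le1$.

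In $M_0$, the safe policy is optimal and has variance zero. In $M_z$, playing arm $z$ is optimal and $\gamma^*d\le x_0$. By (2), its variance is at most $12Hx_0=\sigma^2$. All these instances therefore belong to $\mathfrak M(d,\sigma)$. By (15),

$$\Lambda:=\gamma^*(M_0)-\gamma^*(M_z)\ge\tfrac52\epsilon.$$

*Estimation.* Let $O_z$ be the event that the estimate is within $\epsilon$ of $\gamma^*(M_z)$. Then $\mathbb P_z(O_z)\ge0.9$ and $\mathbb P_0(O_z)\le0.1$.

*Policy learning.* Let $p_z(\pi)$ be the probability, before discounting, that the first arm played by $\pi$ is $z$. It does not depend on the instance, and $\sum_zp_z(\pi)\le1$. Randomizing at a leaf averages the intensities, and $u$ is concave. Hence the ratio of $\pi$ in $M_z$ is at least $\gamma^*(M_0)-p_z(\pi)\Lambda$. An $\epsilon$-optimal policy for $M_z$ must therefore have $p_z(\pi)\ge3/5$. So the events $O_z$ that the output is $\epsilon$-optimal for $M_z$ are disjoint, and $\frac1K\sum_z\mathbb P_0(O_z)\le1/2$.

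In both cases Lemma 6 applies. Substituting $Hx_1=\sigma^2/12+20Hd\epsilon$ proves the theorem. ∎

### C.3 Proof of Theorem 3

Take $x_0=1/2$, so that $x_1\le1$, and take $c_{\rm safe}=d/10$. Every arm has ratio at least $1/6$. The safe policy is therefore optimal in every instance, with ratio $1/10$ and variance zero.

Since $c_D\equiv d$, we have $Q^*_\gamma=Q^*_0-\gamma Hd$ and $\min_aQ^*_\gamma(s_0,a)=Hd(\gamma^*-\gamma)$. Let $\beta=\|Q_i-Q^*_{\gamma_i}\|_\infty$. When the procedure succeeds, (1) gives

$$\beta<-\alpha Q_i(s_0,a_i)\le\alpha\beta+\alpha Hd(\gamma_i-\gamma^*)\le\beta/2+Hd\epsilon.$$

Thus $\beta<2Hd\epsilon$. The statistic $\min_{z\text{ an arm}}Q_i(z)+\gamma_iHd$ is then within $2Hd\epsilon$ of $Hu(x_1)$ in $M_0$, and within $2Hd\epsilon$ of $Hu(x_0)$ in each $M_z$. By (15), these two values differ by at least $5Hd\epsilon$.

Let $O_z$ be the event that the statistic is within $2Hd\epsilon$ of $Hu(x_0)$. Then $\mathbb P_z(O_z)\ge0.9$ and $\mathbb P_0(O_z)\le0.1$. Lemma 6 with $x_1\ge1/2$ completes the proof. ∎
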